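# Leveraging Monotonicity to Prove the Consistency of Average Thresholded Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier must often be evaluated on a shifted distribution for which no labels are available. Average Thresholded Confidence (ATC), due to Garg et al. (2022), does this by reusing a confidence threshold fitted on source data. Their main theorem says that ATC is consistent in a model with a spurious feature, and gives a finite-sample bound. In this work, we give a short proof that needs no uniform convergence: its only probabilistic tool is Markov's inequality, applied at two fixed thresholds. We also show that the constant in the printed bound is false in general. We prove that bound whenever the target accuracy is at least $1/2$, and show that this cutoff cannot be lowered. For all other targets we prove it with an extra factor $\sqrt{3/2}$. Consistency and the rate hold without any added assumption.

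## 1 Introduction

Held-out accuracy describes a classifier on its *source* distribution, and may say little about the *target* distribution on which it is deployed. ATC (Garg et al., 2022) estimates the target error without target labels. It chooses a threshold so that the number of source examples with confidence below it equals the number of source mistakes. It then reports the target mass below the same threshold.

Why should the threshold transfer? Garg et al. answer this for linear classifiers in a model where a spurious feature agrees with the label with probability $p$ on the source and with arbitrary probability on the target. Their Theorem 1 states that ATC is consistent. Its formal version, their Theorem 3, assumes $n\ge 2\log(4/\delta)/(1-p)^2$ source examples and asserts that, with probability at least $1-\delta$,

$$
\bigl|\text{ATC estimate}-\text{target error}\bigr|\le\sqrt{\frac{\log(8/\delta)}{nq}}. \tag{1}
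$$

Here $q$ is the source mass of the group on which the spurious feature works against the classifier.

In this work, we first give a simpler proof. ATC balances two kinds of examples: correct ones below the threshold and incorrect ones above it. We compare the *square roots* of their probabilities. The difference of the square roots is monotone in the threshold, so it needs to be controlled at only two points. Moreover, unless the second kind is absent, the shift simply rescales this difference.

Second, we correct the constant. No proof can give (1) in all cases, because it fails for small $\delta$ on some targets where the classifier is worse than chance. Our proof gives (1), with $\log(2/\delta)$ in place of $\log(8/\delta)$, on every target with error at most $1/2$. On the remaining targets it loses a factor of at most $\sqrt{3/2}<1.23$.

## 2 Prior Work

**Predicting accuracy under shift.** The model comes from Nagarajan et al. (2021), and the closest work is Garg et al. (2022, App. D). We keep two ideas from the latter paper: mistakes occur in only one of the two groups, and ATC balances two kinds of misidentified examples (their App. C and D.1). We use none of their results. Later work studies the choice of score (Maaz et al., 2023), class-specific thresholds (see Li et al., 2026), and estimates or bounds based on agreement between classifiers (Baek et al., 2022; Rosenfeld & Garg, 2023). We know of no other proof of the theorem and no earlier correction of its constant.

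**Roots of monotone estimating equations.** It is classical to locate the root of a monotone random function by checking its sign at two fixed points. See Huber (1964), Serfling (1980, Theorem 2.3.2) for quantiles, and Ferger (2023) for convex M-estimators. Our tail estimate is the method of Chernoff (1952) for variables in $\{-1,0,1\}$. The resulting exponent, a squared difference of square roots, is also familiar, for example from community detection (Abbe et al., 2016). Our contribution is to observe that this quantity passes directly from source to target in the ATC model. We derive both classical steps in full.

## 3 Problem Setup

**Notation.** We write $\mathbb I[E]$ for the indicator of an event $E$, and $P_S,P_T$ for source and target probabilities. Labels take values in $\{-1,1\}$.

**Toy model.** An input is $x=(x_{\rm inv},x_{\rm sp})$. The variable $U=yx_{\rm inv}$ is uniform on $[\gamma,c]$, where $0<\gamma<c$. The group variable $G=yx_{\rm sp}\in\{-1,1\}$ satisfies

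$$
P_S(G=1)=p\in(1/2,1),\qquad P_T(G=1)=p'\in[0,1].
$$

As in Garg et al., the shift changes only the weights of the two groups, and $U$ has the same uniform law in each. The label marginal plays no role below.

Fix a linear sigmoid classifier with weights $w=(w_{\rm inv},w_{\rm sp})$, where $w_{\rm inv}>0$. Its margin

$$
M=y\,w^\top x=w_{\rm inv}U+w_{\rm sp}G
$$

is bounded and has no atoms, so we discard the null event $M=0$. The classifier errs when $M<0$, and its target error is $\mathcal E_T=P_T(M<0)$.

Let $A=\{G=-1\}$ if $w_{\rm sp}>0$, and $A=\{G=1\}$ otherwise. The constant in (1) is $q=P_S(A)$, which equals $1-p$ or $p$ respectively.

**ATC.** The maximum confidence is $1/(1+e^{-|M|})$. A threshold on confidence is therefore the same as a threshold $\tau\ge0$ on $|M|$. Given i.i.d. source examples with margins $M_1,\dots,M_n$, ATC selects any solution of

$$
D_n(\tau):=\sum_{i=1}^n\Bigl(\mathbb I[|M_i|<\tau]-\mathbb I[M_i<0]\Bigr)=0. \tag{2}
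$$

A solution exists almost surely, since the $|M_i|$ are distinct. The estimate of $\mathcal E_T$ is $P_T(|M|<\tau)$, so the left side of (1) is the absolute value of

$$
\Delta_T(\tau):=P_T(|M|<\tau)-\mathcal E_T .
$$

## 4 Analyzing ATC on the Toy Model

In this section, we describe the result and compare the two proofs. The formal statement and its complete proof are in App. A.

**Theorem 1 (Informal).** *For every classifier with $w_{\rm inv}>0$, ATC is consistent on every target in the model. The bound (1) holds when $\mathcal E_T\le1/2$, and it always holds after multiplication by $\sqrt{3/2}$.*

The reason is a dichotomy. If some mistakes lie above the threshold, then the threshold is so low that every misidentified example belongs to $A$. The shift then multiplies both kinds of misidentification by the same factor. If no mistakes lie above the threshold, then there is only one kind and nothing cancels. That kind must be rare on the source, and hence rare on the target.

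**Comparison with the original proof.** Garg et al. first argue that the region below the empirical threshold lies inside $A$. They then apply Hoeffding's inequality to the mistakes in $A$, the Dvoretzky–Kiefer–Wolfowitz inequality with the sharp constant of Massart (1990) to the scores in $A$, and Hoeffding's inequality again to the number of samples in $A$. We replace these steps with one elementary moment computation on the whole sample, followed by the dichotomy. There is no random subsample, and both signs of $w_{\rm sp}$ are handled together.

This also closes two gaps. First, the region below the empirical threshold need not lie inside $A$. If $w_{\rm sp}>w_{\rm inv}c$, the smallest sample margin outside $A$ solves (2), and some population mass outside $A$ lies below it. The second case of our dichotomy covers such thresholds. Second, the original proof combines two deviation bounds of equal size but counts only one. Counting both gives twice the right side of (1).

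**Failure of the printed constant.** The second gap cannot be fully repaired by any argument. We prove the following in App. B.

**Proposition 1.** *Fix $p\in(1/2,1)$, $\theta\in(0,2/3]$ and $0<K<2\theta$. Let $\gamma=1$, $c=2$, $w=(1,1+\theta)$ and $p'=0$, so that $\mathcal E_T=\theta$. For each sufficiently small $\delta>0$ and all sufficiently large $n$, with probability greater than $\delta$, every solution of (2) satisfies*

$$
|\Delta_T(\tau)|>\sqrt{\frac{K\log(8/\delta)}{nq}}.
$$

Taking $K=1$ shows that (1) can fail at every target error in $(1/2,2/3]$. The condition $\mathcal E_T\le 1/2$ in Theorem 1 therefore cannot be relaxed to any larger error level.

**Example 1.** Take $\theta=2/3$ and $\delta=8e^{-24}$. For all large $n$, the bound (1) fails with probability greater than $3\delta$, whichever solution of (2) is used.

## 5 Conclusion and Future Work

We proved the consistency of ATC in the toy model from monotonicity and Markov's inequality, and corrected the constant in its finite-sample bound. The smallest factor that makes (1) valid in all cases lies between $\sqrt{4/3}$ and $\sqrt{3/2}$; we have not determined it exactly. The probabilistic step of our proof uses neither the groups nor the uniform law. To treat richer shifts, it would therefore suffice to replace the deterministic transfer step.

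# Appendix

## A Proof of Theorem 1

**Theorem 2.** *Let $w_{\rm inv}>0$, $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for every solution $\tau$ of (2) and every target,*

$$
|\Delta_T(\tau)|\le\max\left\{\sqrt{\frac{\kappa\log(2/\delta)}{nq}},\ \frac{\log(2/\delta)}{n(1-p)}\right\},
\qquad \kappa=\min\{2\mathcal E_T,\,3/2\}. \tag{3}
$$

*Proof.* Put $\rho=\sqrt{\log(2/\delta)/n}$, and define

$$
\alpha(\tau)=P_S(0<M<\tau),\qquad \beta(\tau)=P_S(M\le-\tau),\qquad H=\sqrt\alpha-\sqrt\beta .
$$

Each summand of $D_n(\tau)$ equals $1$ with probability $\alpha$, equals $-1$ with probability $\beta$, and is otherwise $0$. Define $\alpha_T,\beta_T$ in the same way on the target, so that $\Delta_T=\alpha_T-\beta_T$.

**Step 1: with probability at least $1-\delta$, every solution of (2) has $|H(\tau)|\le\rho$.**

Both $D_n$ and $H$ are nondecreasing. Also, $H$ is continuous, $H(0)\le0$, and $H(\tau)\ge0$ for large $\tau$.

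If $H$ ever exceeds $\rho$, fix a deterministic $\tau_+$ with $H(\tau_+)=\rho$. A solution with $H(\tau)>\rho$ lies to the right of $\tau_+$, and so forces $D_n(\tau_+)\le0$. Evaluate $\alpha>\beta$ at $\tau_+$. For $0<\lambda\le1$, Markov's inequality gives

$$
\Pr\bigl(D_n(\tau_+)\le0\bigr)\le\mathbb E\,\lambda^{D_n(\tau_+)}=\bigl(1-\alpha-\beta+\alpha\lambda+\beta/\lambda\bigr)^n .
$$

As $\lambda\downarrow\sqrt{\beta/\alpha}$, the right side tends to $(1-\rho^2)^n\le e^{-n\rho^2}=\delta/2$.

Likewise, a solution with $H(\tau)<-\rho$ forces $D_n(\tau_-)\ge0$ at a fixed point with $H(\tau_-)=-\rho$. The same computation for $-D_n$ bounds this probability by $\delta/2$.

**Step 2: every $\tau$ with $|H(\tau)|\le\rho$ satisfies (3) on every target.**

*Suppose $\beta(\tau)=0$.* Each group has source mass at least $1-p$, so $P_T\le P_S/(1-p)$ on events determined by $M$. Hence $\beta_T=0$ and

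$$
0\le\Delta_T=\alpha_T\le\frac{\alpha}{1-p}=\frac{H^2}{1-p}\le\frac{\rho^2}{1-p}.
$$

*Suppose $\beta(\tau)>0$.* We have $M>-|w_{\rm sp}|$ everywhere, so $\tau<|w_{\rm sp}|$. Outside $A$ we have $M>|w_{\rm sp}|$, so $\{M<\tau\}\subseteq A$. The shift therefore multiplies both $\alpha$ and $\beta$ by $P_T(A)/q\le1/q$, and

$$
|\Delta_T|=\bigl|\sqrt{\alpha_T}-\sqrt{\beta_T}\bigr|\,\bigl(\sqrt{\alpha_T}+\sqrt{\beta_T}\bigr)\le\frac{\rho}{\sqrt q}\bigl(\sqrt{\alpha_T}+\sqrt{\beta_T}\bigr). \tag{4}
$$

Only the constant remains. Given $A$, the margin is uniform on an interval, and this interval begins to the left of $-\tau$ because $\beta>0$. It thus gives $(0,\tau)$ no more mass than $(-\tau,0)$, whence $\alpha_T+\beta_T\le\mathcal E_T$. Adding $\alpha_T\le1-\mathcal E_T$ gives $2\alpha_T+\beta_T\le1$. By Cauchy–Schwarz,

$$
\bigl(\sqrt{\alpha_T}+\sqrt{\beta_T}\bigr)^2\le\min\Bigl\{2(\alpha_T+\beta_T),\ \tfrac32(2\alpha_T+\beta_T)\Bigr\}\le\kappa .
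$$

Substituting this into (4) proves (3). ∎

**Deducing Theorem 1.** For each fixed $\delta$, the right side of (3) tends to zero uniformly over targets, which is consistency. A population threshold, meaning one with $P_S(|M|<\tau)=P_S(M<0)$, has $H(\tau)=0$. Step 2 with $\rho=0$ shows that it gives the exact error on every target.

Under the sample-size assumption of (1), we have $\rho\le1-p$, so $\rho^2/(1-p)\le\rho/\sqrt q$. Thus (3) gives

$$
|\Delta_T(\tau)|\le\sqrt{\frac{\log(2/\delta)}{nq}}\quad\text{if }\mathcal E_T\le\tfrac12,
\qquad\qquad
|\Delta_T(\tau)|\le\sqrt{\frac{3\log(2/\delta)}{2nq}}\quad\text{always}.
$$

The second bound also implies (1) on every target when $\delta\ge1/8$.

## B Details on the Counterexample

This section is not needed for Theorem 2. We use the following case of Lindeberg's central limit theorem (Billingsley, 1995, Theorem 27.2). If the $n$th row of a uniformly bounded array consists of $n$ i.i.d. variables whose variance has a positive limit, then the standardized row sums converge in law to a standard normal. Let $\Phi$ be the standard normal distribution function.

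*Proof of Proposition 1.* The target is supported on $A$, where $M$ is uniform on $[-\theta,1-\theta]$. Outside $A$ we have $M>2$. Since $\theta/2\le1-\theta$, every $\tau\in[0,\theta/2]$ satisfies

$$
\alpha(\tau)=q\tau,\qquad\beta(\tau)=q(\theta-\tau),\qquad\Delta_T(\tau)=2\tau-\theta .
$$

Put $\Lambda=\log(8/\delta)$, $\varepsilon_n=\sqrt{K\Lambda/(nq)}$ and $\tau_n=(\theta-\varepsilon_n)/2$, which is positive for large $n$. If $D_n(\tau_n)>0$, then every solution of (2) is smaller than $\tau_n$, and so has $\Delta_T(\tau)<-\varepsilon_n$.

The summands of $D_n(\tau_n)$ have mean $-q\varepsilon_n$ and variance $q\theta-q^2\varepsilon_n^2\to q\theta$. The central limit theorem gives

$$
\lim_{n\to\infty}\Pr\bigl(D_n(\tau_n)>0\bigr)=1-\Phi\bigl(\sqrt{K\Lambda/\theta}\bigr). \tag{5}
$$

We now use the standard estimate

$$
1-\Phi(z)\ge\frac{z}{1+z^2}\cdot\frac{e^{-z^2/2}}{\sqrt{2\pi}}\qquad(z>0). \tag{6}
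$$

Because $K/(2\theta)<1$, it shows that the limit in (5) exceeds $8e^{-\Lambda}=\delta$ for all large $\Lambda$. ∎

*Proof of Example 1.* Here $K=1$, $\theta=2/3$ and $\Lambda=24$, so the limit in (5) is $1-\Phi(6)$. By (6) this exceeds $0.064\,e^{-18}$, whereas $\delta=8e^{-24}<0.02\,e^{-18}$. The sample-size assumption of (1) holds for all large $n$. ∎
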